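# Near-Optimal Regret for MDPs with Exogenous Inputs and Unknown Dynamics via Offline Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We present `Exo-Cover`, an oracle-efficient algorithm for Markov decision processes that are driven by an arbitrary exogenous input process and whose controlled dynamics are unknown. With high probability, its regret over $T$ episodes against any finite policy class $\Pi$ is

$$\widetilde O\Big(\sqrt{dT\log|\mathcal P|}+\sqrt{T\log|\Pi|}+d\log|\Pi|\Big).$$

Here $\mathcal P$ is a class containing the controlled dynamics, and $d$ is at most the number of controlled state–action pairs over the horizon. The input process is never modelled. The algorithm accesses $\mathcal P$ through maximum likelihood and $\Pi$ through empirical risk minimization on recorded inputs. Both leading terms are necessary up to logarithmic factors, and the second is needed even when the dynamics are known. Hence, to leading order, unknown dynamics add a cost that does not depend on the policy class.

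## 1 Introduction

In an *MDP with exogenous inputs* (Exo-MDP), part of the randomness is an observed process that the agent cannot affect (Mao et al., 2019; Sinclair et al., 2023). A retailer controls its inventory but not the weather, and a scheduler controls its queues but not the arriving jobs. Such inputs may be high-dimensional and have long memory, which makes them hard to model.

Learning takes place over $T$ episodes. Each episode has a fresh sequence of inputs, called a *trace*, which is revealed one step at a time. The learner's *regret* is its cumulative expected loss in excess of the best policy in a class $\Pi$.

If the controlled dynamics are known, every policy can be simulated, or *backtested*, on every recorded trace. Playing the policy with the best backtest gives regret $\widetilde O(\sqrt{T\log|\Pi|})$, with no exploration and no model of the inputs. The theory of Exo-MDPs largely rests on this observation.

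The assumption often fails. A retailer does not know how sales respond to a price, or how a supplier responds to an order, and these responses depend on the inputs. A backtest then needs a learned simulator, which is reliable only on decisions that resemble past ones. This raises the following question.

> *Can an Exo-MDP with unknown dynamics be learned at the optimal rate, without modelling the inputs, using only the tools that fit a simulator and optimize a backtest?*

The difficulty is that exploration must itself be learned from recorded traces. The learner has to steer toward uncertain decisions before it sees the inputs that make them uncertain. A policy can therefore appear to explore on the recorded traces and fail to explore on new ones.

**Table 1.** Regret bounds when the loss of an episode lies in $[0,1]$, omitting logarithmic factors. The horizon is $H$.

| Method | Input process | Dynamics | Regret |
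|---|---|---|---|
| Best backtest (Madeka et al., 2022; Sinclair et al., 2023) | arbitrary | known | $\sqrt{T\log\lvert\Pi\rvert}$ |
| Wan et al. (2024); Liang et al. (2026); Maran et al. (2026) | i.i.d. or Markov on a finite set $\Xi$ | known | $\mathrm{poly}(H,\lvert\Xi\rvert)\sqrt T$ |
| Levy et al. (2026) | revealed before the first action | unknown | $\mathrm{poly}(H)\sqrt{\lvert S\rvert\lvert A\rvert T\log\lvert\mathcal P\rvert}$ |
| **This work** | arbitrary | unknown | $\sqrt{dT\log\lvert\mathcal P\rvert}+\sqrt{T\log\lvert\Pi\rvert}+d\log\lvert\Pi\rvert$ |

**Main contributions.** We answer the question affirmatively (Theorem 3.1). To our knowledge, this is the first oracle-efficient regret bound for unknown dynamics and unmodelled, sequentially revealed inputs. It is minimax optimal up to logarithmic factors when $d\le|\mathcal P|\le|\Pi|$ and $T\ge d^2\log|\Pi|$ (Theorem 3.3). If the losses are also unmodelled, the optimal rate becomes $\sqrt{dT\log(|\mathcal P||\Pi|)}$, and a variant of the algorithm attains it (Theorem 3.2).

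The main new tool is a covering procedure. It selects up to order $1/\gamma$ exploration policies, with accuracy $\gamma$, from only $\widetilde O(\log|\Pi|/\gamma)$ traces. A direct uniform-convergence argument needs order $\log|\Pi|/\gamma^2$ traces.

### 1.1 Related Literature

**Exo-MDPs.** The works in the first two rows of Table 1 take the controlled dynamics as known. Andaz et al. (2023) backtest with a learned model of supplier behavior, but assume that it is accurate and do not study exploration. Efroni et al. (2022) address a different problem, in which the exogenous variables are irrelevant and must be filtered out.

**Comparison with current state-of-the-art.** Contextual MDPs are the case in which the whole trace is visible at the start of the episode. They admit $\sqrt T$ regret with offline oracles (Levy and Mansour, 2023; Qian et al., 2024; Levy et al., 2026). Those algorithms plan in the MDP of the observed context, which here would require knowing future inputs.

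One could instead treat the input history as part of the state. Model-based methods then need a class containing the input law (Amortila et al., 2024; Hu et al., 2026), and the value-based method of Xie et al. (2023) needs a Bellman-complete class. With a policy class alone, the sample complexity can be exponential in the horizon (Jia et al., 2023).

If computation is ignored, natural routes to our rate are optimism over a likelihood confidence set and the model-aggregation framework of Liu et al. (2025). They require a constrained search or a saddle-point computation over the classes. Our contribution is to attain the rate with unconstrained offline oracles.

**Techniques.** Counts obtained by replaying past policies on a new context are due to Xu and Zeevi (2020). We use two devices of Levy et al. (2026): replaying all past policies under the latest model, and separating the contexts with large cumulative error by Markov's inequality. Our bonus is an escape probability, as in Kearns and Singh (2002) and the uncertainty marking of Huang and Cheng (2026). Pricing a policy by its estimated gap, and the induction over phases, follow Agarwal et al. (2014). Each stage of our covering procedure is a threshold form of greedy set cover (Chvátal, 1979).

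## 2 Preliminaries

### 2.1 Exo-MDPs with Unknown Dynamics

Each episode has a trace $\xi=(\xi_1,\dots,\xi_{H+1})$, drawn independently from an unknown distribution on an arbitrary measurable space. Inputs within a trace may be arbitrarily dependent. The state set $S$, action set $A$ and response set $Y$ are finite. Starting from a fixed state $s_1$, each step $h=1,\dots,H$ proceeds as follows.

1. The agent sees $s_h$ and $\xi_h$, and chooses an action $a_h$.
2. A known map determines a *query* $z_h=\psi_h(s_h,a_h,\xi)\in Z_h$. Given $\xi$ and the past, the environment draws a *response* $y_h\sim P^\star_\xi(\cdot\mid z_h)$, where $P^\star$ is unknown.
3. The next state and the loss of the step are known functions of $(h,s_h,a_h,y_h,\xi)$.

By the end of the episode, the agent has seen $\xi$ and all responses. The total loss of every trajectory lies in $[0,1]$. The sets $Z_h$ are finite and disjoint, and we write $d=\sum_h|Z_h|$.

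For a layered state space, taking $z=(s,a)$ and letting $y$ be the next state gives fully unknown, input-dependent transitions with $d\le|S||A|$. Often $d$ is much smaller. If only the response of demand to prices is unknown, then $d$ is $H$ times the number of prices, however large the inventory state is. An unknown loss can be included in the response.

### 2.2 Policies and Regret

A policy $\pi$ maps $(h,s_h,\xi_1,\dots,\xi_h)$ to a distribution over actions. A policy $\pi$, a response model $P$ and a trace $\xi$ determine a trajectory law $\mathbb P^\pi_{P,\xi}$, with expectation $\mathbb E^\pi_{P,\xi}$. Under this law, let $V^\pi_P(\xi)$ be the expected total loss and let $q^\pi_P(z\mid\xi)$ be the probability that query $z$ is issued.

Fix a finite class $\Pi$, which need not contain an optimal policy. Define

$$V^\pi=\mathbb E_\xi V^\pi_{P^\star}(\xi),\qquad \Delta(\pi)=V^\pi-\min_{\pi'\in\Pi}V^{\pi'}.$$

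The regret $\mathrm{Reg}_T$ is the sum of $\Delta(\pi)$ over the policies played in the $T$ episodes. For $T\ge2$ and $\delta\in(0,1)$, we set

$$L_{\mathcal P}=\log(2|\mathcal P|/\delta),\qquad L_\Pi=\log(16T|\Pi|/\delta).$$

### 2.3 Offline Oracles

We assume that $P^\star$ belongs to a known finite class $\mathcal P$. The classes are accessed through two oracles, both of which break ties deterministically.

- The **likelihood oracle** receives a set of episodes and returns a model $\hat P\in\mathcal P$ maximizing $\sum_{i,h}\log P_{\xi^i}(y^i_h\mid z^i_h)$.
- The **backtest oracle** receives a list of traces. Each comes with a simulated MDP on $S$ plus an absorbing state, with real-valued losses. It returns a policy in $\Pi$ minimizing the sum of the simulated values.

The second oracle is the empirical risk minimizer used when the dynamics are known. For $H=1$ it is cost-sensitive classification.

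Write $D_H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. Our algorithm keeps a growing *log* of episodes. Suppose they were played with policies $\pi_1,\dots,\pi_k$, and let $\hat P$ be the model fitted to them. Put $e_\xi(z)=D_H(\hat P_\xi(\cdot\mid z),P^\star_\xi(\cdot\mid z))$. The cumulative error on a trace $\xi$ is

$$\mathcal E(\xi)=\sum_{i=1}^k\Big[D_H^2\big(\mathbb P^{\pi_i}_{\hat P,\xi},\mathbb P^{\pi_i}_{P^\star,\xi}\big)+\mathbb E^{\pi_i}_{P^\star,\xi}\min\Big\{1,\sum_h e_\xi(z_h)^2\Big\}\Big].$$

**Lemma 2.1.** *Suppose the policy of each episode, and whether the episode is logged, are decided before it starts. With probability at least $1-\delta/2$, we have $\mathbb E_\xi\,\mathcal E(\xi)\le10L_{\mathcal P}$ for all $k$ simultaneously.*

The proof is in Appendix A.1.

## 3 Main Result: An Oracle-Efficient Algorithm for Exo-MDPs

A trace may never repeat, so actual visit counts say little about it. We use the expected number of times that the logged policies would have issued each query on that trace, according to the current model. For a parameter $\beta\ge1$, let

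$$\hat N_\xi(z)=\sum_{i=1}^kq^{\pi_i}_{\hat P}(z\mid\xi),\qquad \hat b_\xi(z)=\frac{\beta}{\max\{\beta,\hat N_\xi(z)\}}.$$

Now simulate a policy and stop the simulation at each query $z$ with probability $\hat b_\xi(z)$. The policy's *bonus* is the probability of being stopped:

$$B^\pi(\xi)=\mathbb E^\pi_{\hat P,\xi}\Big[1-\prod_h\big(1-\hat b_\xi(z_h)\big)\Big]\in[0,1].\tag{1}$$

The algorithm works in phases of increasing accuracy. Each policy has a *cost* that grows with its estimated gap. In each round of a phase, the procedure `Cover` selects a list of policies of bounded total cost that collects the available bonus. These policies are played and the model is refitted.

**Algorithm 1: `Exo-Cover`**

Set $\theta=10^{-5}$, $R=\lceil26d\log(1+T)\rceil$ and $\hat\Delta_0\equiv0$. Choose any $\hat\pi_0\in\Pi$ and start with an empty log. For $m=1,2,\dots$, halting after $T$ episodes:

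1. **Parameters.** Let $\tau_m=2^{-m}$, $\gamma=\theta\tau_m$ and $c(\pi)=\theta(\tau_m+\hat\Delta_{m-1}(\pi))$. Let
$$\beta=\Big\lceil\frac{80L_{\mathcal P}}{\gamma}\Big\rceil,\quad J=\Big\lceil\log_2\frac1\gamma\Big\rceil+2,\quad M=\Big\lceil\frac{12J^2L_\Pi}{\gamma}\Big\rceil,\quad n=\Big\lceil\frac{RL_{\mathcal P}+L_\Pi}{\gamma^2}\Big\rceil.$$
2. **Collection.** Play $\hat\pi_{m-1}$ for $RJM+n$ episodes and keep only their traces. Split them into $RJ$ blocks of size $M$ and one block of size $n$.
3. **Exploration.** Repeat for $R$ rounds:
   - Fit $\hat P$ to the log and define $B^\pi$ by (1).
   - Run `Cover` on $J$ unread blocks of size $M$.
   - Play each entry of the returned list for $\beta$ episodes, and add these episodes to the log.
4. **Backtest.** Fit $\hat P$ to the log. Let $\hat V_m(\pi)$ be the average of $V^\pi_{\hat P}(\xi)$ over the block of size $n$. Let $\hat\pi_m$ minimize $\hat V_m$, and set $\hat\Delta_m=\hat V_m-\hat V_m(\hat\pi_m)$.

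**Algorithm 2: `Cover`**

Start with an empty list and the weight function $w\equiv1$. Let $\hat{\mathbb E}_j$ denote the average over block $j$, and let $\alpha_j=(1+j/J)^2$. In each stage $j=1,\dots,J$:

1. Find $\pi\in\Pi$ maximizing $\hat{\mathbb E}_j[wB^\pi]-\alpha_jc(\pi)$.
2. If the maximum is positive, append $\pi$, set $w\leftarrow w\,(1-B^\pi)$, and return to step 1. Otherwise end the stage.

Return the list.

Up to a constant, the objective in `Cover` is a weighted sum of simulated values, so it takes one call to the backtest oracle. The functions $c$, $B^\pi$ and $w$ are evaluated only on returned policies and stored traces, by dynamic programming. All work outside the oracles is therefore polynomial in $T,d,|S|,|A|$ and $|Y|$. Every policy played belongs to $\Pi$. We have not optimized constants.

**Theorem 3.1.** *With probability at least $1-\delta$, `Exo-Cover` satisfies*

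$$\mathrm{Reg}_T=O\Big(\sqrt{dTL_{\mathcal P}\log T}+\sqrt{TL_\Pi}+dL_\Pi\log^5T\Big).$$

*On the same event, it makes $O(d\log^2T)$ likelihood calls and $O(\sqrt{dT\log T})$ backtest calls.*

A model is needed only for the dynamics. Say that losses are *unmodelled* if step $h$ reveals a loss $\ell_h\in[0,1/H]$ whose mean, given $\xi$ and the history up to $z_h$, is an arbitrary unknown function $\mu_\xi(z_h)$.

**Theorem 3.2.** *For unmodelled losses, a variant of `Exo-Cover` with the same oracles has regret $\widetilde O\big(\sqrt{dT(L_{\mathcal P}+L_\Pi)}\big)$ with probability at least $1-\delta$.*

Standard constructions show that these rates cannot be improved.

**Theorem 3.3.** *Let $k\ge1$. For every algorithm, efficient or not:*

- *(a) If $d\ge2$ and $T\ge kd$, some instance with $|\mathcal P|=|\Pi|=d^k$ forces $\mathbb E\,\mathrm{Reg}_T\ge\sqrt{kdT}/24$. With unmodelled losses, this holds with $|\mathcal P|=1$.*
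- *(b) If $T\ge k$, some instance with $d=|\mathcal P|=1$ and $|\Pi|=2^k$ forces $\mathbb E\,\mathrm{Reg}_T\ge\sqrt{kT}/12$.*

## 4 Regret Analysis

### 4.1 Proof Outline

The bonus need not decrease over time, because the model changes. We compare it with a quantity that does. Define the true counts and the *uncertainty* of a policy by

$$N_\xi(z)=\sum_{i=1}^kq^{\pi_i}_{P^\star}(z\mid\xi),\qquad b_\xi(z)=\frac{\beta}{\max\{\beta,N_\xi(z)\}},\qquad U^\pi(\xi)=\mathbb E^\pi_{P^\star,\xi}\min\Big\{1,\sum_hb_\xi(z_h)\Big\}.$$

For fixed $\beta$, the uncertainty can only decrease as the log grows.

Call a trace *good* if $\mathcal E(\xi)\le\beta/8$, and *bad* otherwise. On the event of Lemma 2.1, Markov's inequality and the choice of $\beta$ give

$$\Pr_\xi[\xi\text{ is bad}]\le\frac{8\,\mathbb E_\xi\,\mathcal E(\xi)}\beta\le\gamma.\tag{2}$$

**Lemma 4.1.** *For every policy $\pi$:*

- *(a) On every good trace, $U^\pi(\xi)/12\le B^\pi(\xi)\le6\,U^\pi(\xi)$.*
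- *(b) On every trace, $\mathrm{TV}\big(\mathbb P^\pi_{\hat P,\xi},\mathbb P^\pi_{P^\star,\xi}\big)\le2U^\pi(\xi)+8\mathcal E(\xi)/\beta$.*

The proof is in Appendix A.2. It matters that part (a) has no additive error, since we will sum it over as many as $2/\gamma$ policies.

We work on an event $\mathcal G$ on which three things hold:

- the conclusion of Lemma 2.1;
- the concentration bound (4) below, on every block read by `Cover`;
- $|\hat V_m(\pi)-\mathbb E_\xi V^\pi_{\hat P}(\xi)|\le\gamma$ for all $\pi\in\Pi$, in every backtest step.

Appendix A.3 shows that $\Pr[\mathcal G]\ge1-\delta$. The central step is that a phase makes the uncertainty of every policy proportional to its cost.

**Lemma 4.2.** *On $\mathcal G$, after the $R$ rounds of any phase, $\mathbb E_\xi U^\pi(\xi)\le218\,c(\pi)$ for all $\pi\in\Pi$.*

Combining this with Lemma 4.1(b), inequality (2) and $\gamma\le c(\pi)$ gives

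$$|\hat V_m(\pi)-V^\pi|\le436\,c(\pi)+2\gamma\le438\,c(\pi).\tag{3}$$

Since the costs are defined from the previous gap estimates, (3) drives an induction over phases.

**Lemma 4.3.** *On $\mathcal G$, for $m=0$ and every completed phase $m$, all $\pi\in\Pi$ satisfy $\Delta(\pi)\le2\hat\Delta_m(\pi)+\tau_m$ and $\hat\Delta_m(\pi)\le2\Delta(\pi)+\tau_m$.*

Phase $m$ then has regret $\widetilde O\big((dL_{\mathcal P}+L_\Pi)/\tau_m+dL_\Pi\big)$ and length at least $(dL_{\mathcal P}+L_\Pi)/\tau_m^2$. Summing over phases proves Theorem 3.1. The details are in Appendix A.3.

### 4.2 Main Technical Novelty: Covering with Few Traces

A stage of `Cover` can select about $1/\gamma$ policies, so its final weight function takes about $\log|\Pi|/\gamma$ bits to describe. Certifying its stopping condition to accuracy $\gamma$ by uniform convergence would take $\log|\Pi|/\gamma^2$ traces. Over $R$ rounds, this would lead to regret $\sqrt{dT\log|\Pi|}$.

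We let each stage overfit and let the next stage repair it. Because the threshold rises slightly between stages, each repair costs at most half as much as the stage before. The last stage therefore selects nothing, and its block gives a valid certificate.

Let $w_j$ be the weight function after stage $j$, with $w_0\equiv1$. For lists $I,I'$ of policies, with $I'$ nonempty, define

$$f_{j,I,I'}=w_{j-1}\prod_{\pi\in I}(1-B^\pi)\Big(1-\prod_{\pi\in I'}(1-B^\pi)\Big).$$

These functions take values in $[0,1]$ and are determined before block $j$ is read. We require that, for all such lists,

$$\Big|\sqrt{\hat{\mathbb E}_jf_{j,I,I'}}-\sqrt{\mathbb E_\xi f_{j,I,I'}}\Big|\le\sqrt{\frac{(|I|+|I'|)L_\Pi}{M}}.\tag{4}$$

There are at most $(2|\Pi|)^k$ pairs of lists of total length $k$. By Fact B.2, the probability that (4) fails on a given block is at most $\sum_{k\ge1}2(2|\Pi|)^ke^{-kL_\Pi}\le\delta/(2T)$.

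**Lemma 4.4 (Covering).** *Suppose (4) holds on all $J$ blocks. Then the list returned by `Cover` has total cost at most $2$, and its final weight function satisfies $\mathbb E_\xi[wB^\pi]\le9\,c(\pi)$ for all $\pi\in\Pi$.*

*Proof.* Let $I_j$ be the list appended in stage $j$ and let $C_j$ be its total cost. Since $c\ge\gamma$, we have $|I_j|\le C_j/\gamma$. Appending $\pi$ lowers $\hat{\mathbb E}_jw$ by more than $\alpha_jc(\pi)$. Hence each stage terminates, and

$$\alpha_jC_j\le\hat{\mathbb E}_j[w_{j-1}-w_j]\le1.\tag{5}$$

We claim that $C_{j+1}\le C_j/2$. Assume that $I_{j+1}$ is nonempty, as otherwise there is nothing to prove. Consider

$$f=w_j-w_{j+1}=f_{j+1,\emptyset,I_{j+1}}=f_{j,I_j,I_{j+1}}.$$

By (5), $\hat{\mathbb E}_{j+1}f\ge\alpha_{j+1}C_{j+1}$. On the other hand, $f\le\sum_{\pi\in I_{j+1}}w_jB^\pi$, so the stopping condition of stage $j$ gives $\hat{\mathbb E}_jf\le\alpha_jC_{j+1}$.

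Apply (4) on both blocks, and use $\sqrt{\alpha_{j+1}}-\sqrt{\alpha_j}=1/J$:

$$\frac{\sqrt{C_{j+1}}}J\le\sqrt{\hat{\mathbb E}_{j+1}f}-\sqrt{\hat{\mathbb E}_jf}\le2\sqrt{\frac{(C_j+C_{j+1})L_\Pi}{\gamma M}}\le\frac1J\sqrt{\frac{C_j+C_{j+1}}3}.$$

Squaring proves the claim. Since $C_1\le1$, the total cost is at most $2$.

Moreover, $C_J\le2^{-(J-1)}<\gamma$, so $I_J$ is empty and $wB^\pi=f_{J,\emptyset,(\pi)}$. The stopping condition of stage $J$ and (4) give

$$\sqrt{\mathbb E_\xi[wB^\pi]}\le\sqrt{4c(\pi)}+\sqrt{L_\Pi/M}\le3\sqrt{c(\pi)}.\qquad\square$$

Lemma 4.4 controls the bonus only where $w$ is large. Where $w$ is small, the selected policies increase the true counts substantially. On any one trace, this can happen in only a limited number of rounds.

*Proof of Lemma 4.2.* Fix a phase. Let $U_r^\pi$, $B_r^\pi$ and $N_r$ refer to the start of round $r$, with $r=R+1$ denoting the end of exploration. Let $I^r$ and $w^r$ be the list and final weight produced in round $r$. Let $g_r(\xi)$ indicate that $\xi$ is good at the start of round $r$.

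Fix a trace and drop it from the notation. The potential $\Phi_r=\sum_z\log(1+N_r(z)/\beta)$ is nondecreasing in $r$ and lies in $[0,d\log(1+T)]$. Round $r$ adds $\beta\sum_{\pi\in I^r}q^\pi_{P^\star}(z)$ to the count of $z$. Using $\prod_z(1+x_z)\ge1+\sum_zx_z$ and $\beta/(\beta+N)\ge b/2$, we obtain

$$\Phi_{r+1}-\Phi_r\ge\log\Big(1+\sum_{\pi\in I^r}\sum_z\frac{\beta\,q^\pi_{P^\star}(z)}{\beta+N_r(z)}\Big)\ge\log\Big(1+\frac12\sum_{\pi\in I^r}U_r^\pi\Big).$$

If $g_r=1$, Lemma 4.1(a) gives $\sum_{\pi\in I^r}U^\pi_r\ge\frac16\sum_{\pi\in I^r}B^\pi_r\ge\frac16(1-w^r)$. The increment is then at least $\log(1+(1-w^r)/12)\ge(1-w^r)/13$. Consequently, on every trace,

$$\sum_{r=1}^Rg_r(1-w^r)\le13d\log(1+T)\le R/2.\tag{6}$$

Now take any $\pi\in\Pi$. Since $U^\pi_{R+1}\le U^\pi_r\le1$, Lemma 4.1(a) gives

$$U^\pi_{R+1}\le(1-g_r)+12\,w^rB^\pi_r+g_r(1-w^r)\,U^\pi_{R+1}.$$

Sum over $r$, and use (6) to move the last term to the left:

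$$U^\pi_{R+1}\le\frac2R\sum_{r=1}^R\big[(1-g_r)+12\,w^rB^\pi_r\big].$$

Finally, take the expectation over the trace. By (2) and Lemma 4.4, the right side has expectation at most $2(\gamma+108c(\pi))\le218c(\pi)$. $\square$

## 5 Discussion and Conclusion

Fitting a simulator and optimizing a backtest are enough to learn an Exo-MDP with unknown dynamics. When the losses are known or modelled, the cost of learning the dynamics adds to the cost of selecting a policy. When the losses are unmodelled, $d$ necessarily multiplies $\log|\Pi|$.

The result is a reduction, and the backtest oracle may be computationally hard for a given class, as it may be with known dynamics. Our lower bounds do not cover policy classes much smaller than $\mathcal P$, and we do not know whether the term $d\log|\Pi|$ can be removed. Other open directions are continuous query sets and inputs that are only partly observed.

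## A Proofs

### A.1 The Likelihood Guarantee

*Proof of Lemma 2.1.* We use the standard exponential-moment method (Zhang, 2006). Fix $P\in\mathcal P$ and condition on everything that precedes a logged episode with policy $\pi$. For that episode, let

$$\rho=\prod_h\sqrt{\frac{P_\xi(y_h\mid z_h)}{P^\star_\xi(y_h\mid z_h)}},\qquad u=\sum_hD_H^2\big(P_\xi(\cdot\mid z_h),P^\star_\xi(\cdot\mid z_h)\big).$$

Let $a=\mathbb E_\xi D_H^2(\mathbb P^\pi_{P,\xi},\mathbb P^\pi_{P^\star,\xi})$ and $a'=\mathbb E\min\{1,u\}$, where $\mathbb E$ averages over the fresh trace and the true trajectory.

Since $\mathbb E\rho=1-a/2$, Jensen's inequality gives $\mathbb E\sqrt\rho\le e^{-a/4}$.

Next, applying $(1-x/2)e^{x/2}\le1$ at each step gives $\mathbb E[\rho e^{u/2}]\le1$. Also $e^{-u/2}\le1-\min\{1,u\}/3$. By Cauchy–Schwarz,

$$\mathbb E\sqrt\rho\le\sqrt{\mathbb E[\rho e^{u/2}]\;\mathbb E[e^{-u/2}]}\le e^{-a'/6}.$$

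Since $\max\{a/4,a'/6\}\ge(a+a')/10$, the product $\prod_{i\le k}\sqrt{\rho_i}\,e^{(a_i+a_i')/10}$ over logged episodes is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ it is at most $2|\mathcal P|/\delta$ for all $k$ and all $P$. For $P=\hat P$, we have $\prod_i\rho_i\ge1$ and $\sum_i(a_i+a_i')=\mathbb E_\xi\,\mathcal E(\xi)$. Taking logarithms finishes the proof. $\square$

### A.2 Comparing the Bonus with the Uncertainty

*Proof of Lemma 4.1.* Fix a trace and drop it from the notation. Fact B.1 and the Euclidean triangle inequality give, for every $z$,

$$\Big(\sqrt{N(z)}-\sqrt{\hat N(z)}\Big)^2\le\sum_i\Big(\sqrt{q^{\pi_i}_{P^\star}(z)}-\sqrt{q^{\pi_i}_{\hat P}(z)}\Big)^2\le\mathcal E.\tag{7}$$

On a bad trace, part (b) is trivial. From now on, assume $\mathcal E\le\beta/8$.

**Step 1: individual queries.** By (7), the square roots of $\max\{\beta,N(z)\}$ and $\max\{\beta,\hat N(z)\}$ differ by at most $\sqrt{\beta/8}$. Since $(1+8^{-1/2})^2<2$,

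$$b(z)/2\le\hat b(z)\le2b(z).\tag{8}$$

Let $u=\sum_he(z_h)^2$ and $N^\circ(z)=\sum_i\mathbb P^{\pi_i}_{P^\star}[z\text{ is issued and }u\le1]$. By the definition of $\mathcal E$,

$$N^\circ(z)\ge N(z)-\mathcal E,\qquad \sum_zN^\circ(z)e(z)^2=\sum_i\mathbb E^{\pi_i}_{P^\star}\big[u\,\mathbf 1\{u\le1\}\big]\le\mathcal E.$$

If $b(z)<1$, then $N(z)>\beta$ and so $N^\circ(z)\ge N(z)/2$. Therefore

$$\sum_{z:\,b(z)<1}N(z)e(z)^2\le2\mathcal E,\qquad\text{and}\qquad e(z)^2\le b(z)/4\ \text{ whenever }b(z)<1.\tag{9}$$

**Step 2: change of measure.** This step is a stopped form of the Hellinger chain rule (see Foster et al., 2024). Write $\mathbb E_\star$ and $\hat{\mathbb E}$ for expectations under $\pi$ in the true and fitted models. Let $F=\min\{1,\sum_hb(z_h)\}$, and put $U=\mathbb E_\star F$ and $\hat U=\hat{\mathbb E}F$. Both are positive.

Let $\sigma$ be the first $h$ with $\sum_{j\le h}b(z_j)\ge1$, or $H+1$ if there is none. Stop the trajectory just before the response $y_\sigma$. Then:

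- $F$ is a function of the stopped trajectory;
- the event $\{h<\sigma\}$ is determined before $y_h$ is drawn, and it implies $b(z_h)<1$;
- the variables $X_h=\mathbf 1\{h<\sigma\}b(z_h)$ satisfy $\sum_hX_h\le F$.

Let $\rho_h=\prod_{j\le h,\,j<\sigma}\sqrt{\hat P(y_j\mid z_j)/P^\star(y_j\mid z_j)}$. The squared Hellinger distance between the two stopped laws equals $2-2\mathbb E_\star\rho_H$. Telescoping, applying (9), and then applying Cauchy–Schwarz, we get

$$\begin{aligned}2-2\mathbb E_\star\rho_H&=\sum_h\mathbb E_\star\big[\rho_{h-1}\mathbf 1\{h<\sigma\}e(z_h)^2\big]\le\frac14\sum_h\mathbb E_\star[\rho_{h-1}X_h]\\&\le\frac14\Big(\sum_h\mathbb E_\star X_h\Big)^{1/2}\Big(\sum_h\mathbb E_\star[\rho_{h-1}^2X_h]\Big)^{1/2}\le\frac14\sqrt{U\hat U}.\end{aligned}$$

The last inequality uses $\mathbb E_\star[\rho_{h-1}^2X_h]\le\hat{\mathbb E}X_h$.

By Fact B.1, $(\sqrt U-\sqrt{\hat U})^2\le\frac14\sqrt{U\hat U}$. Thus $x=\sqrt{\hat U/U}$ satisfies $x+1/x\le9/4$, which implies $U/3\le\hat U\le3U$.

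Finally, $1-\prod_h(1-\hat b(z_h))$ lies between $\frac12\min\{1,\sum_h\hat b(z_h)\}$ and $\min\{1,\sum_h\hat b(z_h)\}$. By (8), it lies between $F/4$ and $2F$. Hence $\hat U/4\le B^\pi\le2\hat U$, which proves (a).

**Step 3: total variation.** Couple the two trajectories maximally at each step. While they agree, they separate at query $z$ with probability at most $e(z)$, by Fact B.1. If $b(z)<1$, the AM–GM inequality gives $e(z)\le b(z)+N(z)e(z)^2/(4\beta)$. The queries of a trajectory are distinct, so (9) yields

$$\mathrm{TV}\le\mathbb P^\pi_{P^\star}[\sigma\le H]+\mathbb E_\star\sum_{h<\sigma}e(z_h)\le2U+\frac{\mathcal E}{2\beta}.$$

This proves (b). $\square$

### A.3 Deriving the Regret Bound

**The event $\mathcal G$.** Collection episodes contribute only their traces, and traces do not depend on the policy played. Each block is therefore an i.i.d. sample, independent of everything computed before it is first read.

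A block read by `Cover` violates (4) with probability at most $\delta/(2T)$. By Hoeffding's inequality, a backtest block violates its requirement with probability at most $2|\Pi|e^{-2n\gamma^2}\le\delta/(2T)$. At most $T$ blocks are read. Together with Lemma 2.1, this gives $\Pr[\mathcal G]\ge1-\delta$.

*Proof of Lemma 4.3.* The case $m=0$ holds because $\tau_0=1$. Assume the claim for $m-1$. Then $c(\pi)\le\theta(3\tau_m+2\Delta(\pi))$. We use (3) only in the weaker form

$$|\hat V_m(\pi)-V^\pi|\le8000\,c(\pi)\le\frac{\tau_m+\Delta(\pi)}4.\tag{10}$$

Applying (10) to $\pi$ and to a best policy in $\Pi$ gives

$$\Delta(\pi)\le\hat\Delta_m(\pi)+\frac{\tau_m}2+\frac{\Delta(\pi)}4.$$

Applying it to $\pi$ and $\hat\pi_m$ gives

$$\hat\Delta_m(\pi)\le\frac54\Delta(\pi)-\frac34\Delta(\hat\pi_m)+\frac{\tau_m}2.$$

Both claims follow. $\square$

*Proof of Theorem 3.1.* Work on $\mathcal G$ and let $G=RL_{\mathcal P}+L_\Pi$. Consider a phase $m$, possibly incomplete.

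By Lemma 4.3, $\Delta(\hat\pi_{m-1})\le2\tau_m$. The collection step therefore has regret at most

$$2\tau_m(RJM+n)=O(RJ^3L_\Pi+G/\tau_m).$$

The same lemma gives $\Delta(\pi)\le2c(\pi)/\theta$ for all $\pi$. By Lemma 4.4, the exploration step has regret at most $4R\beta/\theta=O(G/\tau_m)$.

Let $m^\star$ be the last phase. If $m^\star\ge2$, the collection step of phase $m^\star-1$ fit within $T$ episodes, so $1/\tau_{m^\star}\le\sqrt{T/G}$. Then $m^\star$ and $J$ are $O(\log T)$, and summing over phases gives

$$\mathrm{Reg}_T=O\big(\sqrt{TG}+RL_\Pi\log^4T\big).$$

If $m^\star=1$, the regret is at most $\min\{T,O(G+RL_\Pi)\}$, which obeys the same bound. Substituting $R=O(d\log T)$ proves the regret claim.

Each phase makes at most $R+1$ likelihood calls and at most $R(2/\gamma+J)+1=O(R/\tau_m)$ backtest calls. These calls occur only after its collection step is complete, in which case $1/\tau_m\le\sqrt{T/G}$. The totals are thus $O(R\log T)$ and $O(R\sqrt{T/G})=O(\sqrt{RT})$. $\square$

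### A.4 Unmodelled Losses

*Proof of Theorem 3.2.* We make two changes to Algorithm 1. First, replace $L_{\mathcal P}$ by $L_{\mathcal P}+L_\Pi$ in the definitions of $\beta$ and $n$.

Second, in the backtest step, fit $\hat P$ and then play the logged policies $\pi_1,\dots,\pi_k$ once more, without logging the new episodes. From these episodes, define

$$\hat V_m(\pi)=\sum_{i=1}^k\sum_h\omega^\pi_{\xi^i}(z^i_h)\,\ell^i_h,\qquad\omega^\pi_\xi(z)=\frac{q^\pi_{\hat P}(z\mid\xi)}{\max\{\beta,\hat N_\xi(z)\}}.$$

This is linear in $q^\pi_{\hat P}$, so it is still a sum of simulated values. Lemmas 4.1, 4.2 and 4.4 do not involve the losses and remain valid. It suffices to re-establish (10).

By Lemma 4.1(a), Lemma 4.2 and (2), the bonus under the final model satisfies $\mathbb E_\xi B^\pi\le1309\,c(\pi)$. Hence

$$\mathbb E_\xi\big[2B^\pi+2\mathcal E/\beta\big]\le2619\,c(\pi).\tag{11}$$

Fix a trace, and abbreviate $\bar N=\max\{\beta,\hat N\}$ and $\hat q=q^\pi_{\hat P}$. Inequality (7) holds on every trace. It gives $|N-\hat N|\le2\sqrt{\hat N\mathcal E}+\mathcal E$ and $N\le2\hat N+2\mathcal E$. Since $(\bar N-\hat N)/\bar N\le\hat b$,

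$$\Big|\frac N{\bar N}-1\Big|\le\hat b+2\sqrt{\frac{\hat b\,\mathcal E}\beta}+\frac{\mathcal E}\beta\le2\hat b+\frac{2\mathcal E}\beta,\qquad\frac N{\bar N}\,\hat b\le2\hat b+\frac{2\mathcal E}\beta.$$

We also have $\sum_z\hat q(z)=H$ and $\frac1H\sum_z\hat q(z)\hat b(z)\le B^\pi$.

**Bias.** Given the log, the estimator has mean $\mathbb E_\xi\sum_z(N/\bar N)\hat q\mu$. Since $\mu\le1/H$, the bounds above and (11) show that this is within $2619c(\pi)$ of $\mathbb E_\xi\sum_z\hat q\mu$. By Lemma 4.1(b), Lemma 4.2 and (2), the latter is within $437c(\pi)$ of $V^\pi$.

**Deviation.** Given the log, the $k$ episode terms are independent and lie in $[0,1/\beta]$. Since $\omega^\pi=\hat q\,\hat b/\beta$ and $\hat q\le1$, their second moments sum to at most

$$\mathbb E_\xi\frac1H\sum_zN\,(\omega^\pi)^2\le\frac1\beta\,\mathbb E_\xi\frac1H\sum_z\hat q\,\frac N{\bar N}\,\hat b\le\frac{2619\,c(\pi)}\beta.$$

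We have $L_\Pi/\beta\le\gamma/80$. By Fact B.3, the deviation is at most $9c(\pi)$ for all $\pi\in\Pi$, except with probability $2|\Pi|e^{-L_\Pi}\le\delta/(2T)$. This requirement replaces the backtest requirement in $\mathcal G$.

The total error is below $8000c(\pi)$, so (10) and Lemma 4.3 hold. The extra episodes of phase $m$ incur the exploration regret of phases $1,\dots,m$ once more, which is a geometric sum of order $R(L_{\mathcal P}+L_\Pi)/\tau_m$. The argument of Appendix A.3 now gives

$$\mathrm{Reg}_T=O\Big(\sqrt{dT(L_{\mathcal P}+L_\Pi)\log T}+dL_\Pi\log^5T\Big).$$

Since $\mathrm{Reg}_T\le T$ and $\min\{T,dL_\Pi\}\le\sqrt{dTL_\Pi}$, the theorem follows. $\square$

### A.5 Lower Bounds

*Proof of Theorem 3.3.* Both constructions have $H=1$ and a first input that is uniform on $\{1,\dots,k\}$. The class $\Pi$ consists of all maps from this input to actions.

**(a)** We follow Auer et al. (2002) and Agarwal et al. (2012). There are $d$ actions, the query is the action, and the response is a Bernoulli loss. Let $\varepsilon=\frac16\sqrt{kd/T}$. For each input, an independent uniformly random action has mean loss $\frac12-\varepsilon$, and all others have mean $\frac12$. This defines $d^k$ models.

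Fix an input $i$ and the best actions of the other inputs. Let $\mathbb Q_a$ be the law of the interaction when $a$ is best at $i$. Let $\mathbb Q_0$ be the law when all actions at $i$ have mean $\frac12$. Input $i$ occurs $T/k$ times in expectation, and $\mathrm{KL}(\frac12\|\frac12-\varepsilon)\le4\varepsilon^2$. By the inequalities of Pinsker and Jensen,

$$\frac1d\sum_a\mathrm{TV}(\mathbb Q_0,\mathbb Q_a)\le\sqrt{\frac{2\varepsilon^2T}{kd}}<\frac14.$$

So in each episode, given input $i$, the learner plays the best action with probability at most $\frac1d+\frac14\le\frac34$, on average over $a$. The average regret is at least $\varepsilon T/4=\sqrt{kdT}/24$. With unmodelled losses, use the same losses and a constant response.

**(b)** There are two actions and a constant response. The second input is a bit $\xi_2$, revealed after the action $a$, and the loss is $\mathbf 1\{a\ne\xi_2\}$. Given $\xi_1=i$, the bit has mean $\frac12\pm\varepsilon$, with independent uniform signs and $\varepsilon=\frac16\sqrt{k/T}$.

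Flipping one sign changes the law of the interaction by at most $16\varepsilon^2T/k$ in KL divergence, and hence by less than $\frac12$ in total variation. Each episode therefore uses the worse action with probability at least $\frac14$, on average over the signs. This costs $2\varepsilon$, so the average regret is at least $\varepsilon T/2=\sqrt{kT}/12$. $\square$

## B Auxiliary Lemmas

**Fact B.1.** *For distributions $\mu,\nu$ on a finite set and any function $f$ with values in $[0,1]$,*

$$\big|\sqrt{\mathbb E_\mu f}-\sqrt{\mathbb E_\nu f}\big|\le D_H(\mu,\nu),\qquad\mathrm{TV}(\mu,\nu)\le D_H(\mu,\nu),\qquad D_H^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu).$$

The first inequality is the triangle inequality for the vectors $\sqrt{\mu f}$ and $\sqrt{\nu f}$. The other two are standard.

**Fact B.2.** *Let $\hat p$ be the average of $M$ i.i.d. variables in $[0,1]$ with mean $p$. For every $x>0$,*

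$$\Pr\Big[\big|\sqrt{\hat p}-\sqrt p\big|>\sqrt{x/M}\Big]\le2e^{-x}.$$

This follows from Theorem 1 of Hoeffding (1963), which bounds each tail at level $a$ by $e^{-M\,\mathrm{KL}(a\|p)}$, together with $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$.

**Fact B.3 (Bernstein's inequality).** *Let $X_i\in[0,\kappa]$ be independent with $\sum_i\mathbb EX_i^2\le v$. With probability at least $1-2e^{-x}$,*

$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\sqrt{2vx}+\kappa x.$$
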